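# HOW REDUNDANT MUST FEATURES BE TO PLAY AS ONE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

No feature attribution rule can satisfy Shapley's axioms and also be consistent under arbitrary groupings of the features. In practice one groups only near-copies, and a rule may inspect the data to find them. We determine how much this helps. Suppose that each of $n$ features is within correlation distance $\varepsilon$ of the representative of its group, and that the total credit is 1. Call the *leak* the largest change that grouping causes in the credit of a union of groups uncorrelated with all other features. On monotone games, every rule with Efficiency, Anonymity, Null Player and Linearity has worst-case leak $\Omega(\min\{1,\varepsilon\sqrt n\})$, even if it knows the joint law of the features. A parameter-free instance of the Owen–Shapley spatial value satisfies these axioms and has leak $O(\varepsilon\sqrt{n\log n})$. On monotone submodular games the dependence on $n$ is exponentially better: the optimal leak is $\Theta(\min\{1,\varepsilon\log n\})$, and the same rule attains it.

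## 1 INTRODUCTION AND BACKGROUND

### 1.1 COALITION GAMES AND THE CHOICE OF PLAYERS

A Shapley explanation turns a model into a game $(N,v)$ and divides $v(N)$ among the players. The paper *Who are playing the games?* (Anonymous, n.d.; WPG below) studies how the answer depends on which groups of features count as players. Its Consistency axiom asks that a group receive the same credit before and after players are merged. Its main theorem shows that Consistency contradicts the combination of Efficiency, Anonymity, Null Player and Linearity. As a remedy, WPG clusters the features in the distance $\sqrt{1-|\mathrm{Corr}|}$ and computes the Shapley values of the clusters, called GroupShapley values.

The theorem and the remedy concern different settings. The theorem allows arbitrary groupings and considers rules that see only $v$. The remedy groups similar features and looks at the data. We ask how consistent any rule can be in the second setting.

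### 1.2 MOTIVATION

The first example shows what cannot be asked for.

**Example 1 (Credit among copies).** Take three identical features, and let $v(S)=1$ for all $S\neq\emptyset$. An efficient, anonymous rule gives two of them $2/3$ in total, but gives them $1/2$ after they are merged. Credit must therefore be allowed to move between copies. We can still hope that it does not move between unrelated features.

The second example shows that choosing one clustering does not achieve this.

**Example 2 (The owner and two workers).** In the business example of WPG, a coalition earns 1 if it contains the owner and at least one worker. The owner's Shapley value is $1/2$ with one worker and $2/3$ with two. Give the two workers features with correlation $\rho$, and give the owner an independent feature. Consider a deterministic clustering that keeps the owner alone, separates the workers at $\rho=0$, and joins them at $\rho=1$. There are then arbitrarily close values of $\rho$ at which the owner's GroupShapley values differ by $1/6$.

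With one pair of workers, we can remove the jump by interpolating. Our main lower bound shows that with many pairs, every interpolation that respects the four axioms amplifies some small changes in the features by a factor of order $\sqrt n$.

### 1.3 RELATED LITERATURE

#### 1.3.1 Merging players

Exact impossibility results related to that of WPG appear in van den Brink (2012) and Knudsen & Østerdal (2012). Jullum et al. (2021) give conditions under which group Shapley values equal sums of individual ones. Lee et al. (2025) obtain invariance under regrouping by summing individual Shapley values, which requires a fixed finest player set.

The closest work on games is Burnat & Davidson (2026), who compute semivalues on clusters of near-duplicates. Their approximate guarantee contains the drift of the cluster values as an error term. We bound this kind of drift in terms of the similarity of the features, and we prove lower bounds for all rules satisfying the axioms.

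#### 1.3.2 Approximate clones and spatial values

Berriaud & Wattenhofer (2025), Procaccia et al. (2025) and Berriaud et al. (2026) construct weights on point sets that resist approximate clones. There is no characteristic function in that setting, so the contrast between monotone and submodular games does not arise.

The rule in our upper bounds is the spatial value of Owen (1971) and Shapley (1977), which orders players along a random direction. We choose the positions of the players and prove the guarantees. Our bound for monotone games adapts the classical Lipschitz estimate for the Steiner point (see Schneider, 2014).

Our bound for submodular games combines two known ideas. One is a weighted form of the Jordan–Hölder correspondence between two chains (see Abels, 1991). The other is a Gaussian Hessian estimate in the spirit of Nazarov (2003) and Abernethy et al. (2014). For the game of Example 1, the bound concerns the maximizer of a Gaussian process, whose stability is studied in arXiv:2012.15678. We claim no novelty for that special case.

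### 1.4 OUR CONTRIBUTIONS

1. On monotone games, every rule satisfying the four axioms has leak $\Omega(\min\{1,\varepsilon\sqrt n\})$. The rule need not be continuous or nonnegative (Theorem 1).
2. On monotone submodular games, Efficiency and Anonymity alone force leak $\Omega(\min\{1,\varepsilon\log n\})$ (Theorem 2).
3. A single rule matches the first bound up to a factor $O(\sqrt{\log n})$ and the second up to a constant (Theorems 3 and 4). Its guarantees also cover features that have no uncorrelated subsets.

Section 2 gives the definitions and the lower bounds. Section 3 analyzes the rule.

## 2 CONSISTENCY FOR NEAR-COPIES

### 2.1 NOTATIONS

A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *monotone* if all marginal contributions $v(S\cup i)-v(S)$ are nonnegative. It is *submodular* if they do not increase as $S\subseteq N\setminus i$ grows. For a partition $\Pi$ of $N$, the reduced game $v_\Pi$ assigns to a set of blocks the worth of their union. We write $\mathrm{Sh}$ for the Shapley value. Logarithms are natural, and $0<\varepsilon\le1$.

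A *feature* is a real random variable with finite positive variance. With $\rho$ denoting correlation, put
$$d(X,X')=\sqrt{1-|\rho(X,X')|}.$$
For standardized features this equals $\min_\pm\|X\pm X'\|_2/\sqrt2$, so it satisfies the triangle inequality.

A *featured game* is a triple $G=(N,v,X)$ with one feature $X_i$ for each player. No relation between $v$ and $X$ is assumed. Every $v$ is the baseline explanation game of some model, for example of its multilinear extension at the point $\mathbf 1$ with baseline $\mathbf 0$.

An *$\varepsilon$-grouping* consists of a partition $\Pi$ and a representative feature $Z_B$ for each block $B$. We require $Z_B$ to be a linear combination of the features in $B$, with $d(X_i,Z_B)\le\varepsilon$ for all $i\in B$. The reduced featured game is $G_\Pi=(\Pi,v_\Pi,Z)$. Our lower bounds use only representatives that are members of their blocks.

### 2.2 AXIOMS AND THE LEAK

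A *rule* assigns to each $G$ a vector $\phi_G\in\mathbb R^N$, depending only on $v$ and the joint law of $X$. We also write $\phi_{v,X}$, and we put $\phi_G(T)=\sum_{i\in T}\phi_G(i)$. The axioms are:

1. **Efficiency.** $\phi_G(N)=v(N)$.
2. **Anonymity.** Relabeling the players, together with their features, relabels the credits.
3. **Null Player.** A player whose marginal contributions all vanish receives 0.
4. **Linearity.** For fixed $X$, the map $v\mapsto\phi_{v,X}$ is linear.

We use two consequences of Axioms 1–4.

**(F1)** In an additive game, player $i$ receives $v(\{i\})$.

**(F2)** Suppose that all players outside $C$ are null, and that the features in $C$ are i.i.d. and independent of the others. Then $\phi_{v,X}=\mathrm{Sh}_v$. Indeed, every permutation of $C$ preserves the law of $X$, so Shapley's (1953) uniqueness theorem applies to games on $C$.

Call $T\subseteq N$ *isolated* if $\rho(X_i,X_j)=0$ whenever $i\in T$ and $j\notin T$.

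**Definition 1 (Leak).** The leak of $\phi$ on monotone games is
$$\Lambda^{\rm mon}_\phi(n,\varepsilon)=\sup\Big|\phi_G(T)-\sum_{B\subseteq T}\phi_{G_\Pi}(B)\Big|.$$
The supremum runs over monotone featured games with $|N|\le n$ and $v(N)=1$, over $\varepsilon$-groupings, and over isolated unions of blocks $T$. Restricting to monotone submodular games defines $\Lambda^{\rm sub}_\phi(n,\varepsilon)$.

Consistency would make the leak zero. Asking for a small leak is much weaker, since it constrains only groupings of near-copies and only isolated sets.

### 2.3 LOWER BOUNDS

We first show that two groupings suffice to move all the features a little.

**Lemma 1 (Moving the features).** Let $\phi$ be anonymous. Let $\Lambda$ be either leak at $(n,\varepsilon)$, and let $v$ belong to the corresponding class, with $v(N)=1$ and $2|N|\le n$. Let $X(t)$, $0\le t\le\theta$, be feature vectors on one probability space, and let $T\subseteq N$. Suppose that, for all $s,t$,

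- $d(X_i(s),X_i(t))\le|s-t|$ for all $i$;
- $X_i(s)$ and $X_j(t)$ are uncorrelated whenever $i\in T$ and $j\notin T$.

Then
$$|\phi_{v,X(0)}(T)-\phi_{v,X(\theta)}(T)|\le2\lceil\theta/\varepsilon\rceil\Lambda .$$

*Proof.* Let $|s-t|\le\varepsilon$. Replace each player $i$ by two players with features $X_i(s)$ and $X_i(t)$. A coalition of new players is given the worth of the set of original players that it meets. This preserves both classes of games.

Merging each pair is an $\varepsilon$-grouping. Depending on the representatives chosen, it yields $(N,v,X(s))$ or $(N,v,X(t))$. The credits of $T$ in these two games therefore differ by at most $2\Lambda$. Now divide $[0,\theta]$ into $\lceil\theta/\varepsilon\rceil$ steps. ∎

Rotating standardized features at angular speed at most 1 satisfies the first hypothesis, because $1-|\cos\alpha|\le\alpha^2/2$.

**Theorem 1.** There are absolute constants $c>0$ and $n_0$ such that every rule satisfying Axioms 1–4 has
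$$\Lambda_\phi^{\rm mon}(n,\varepsilon)\ge c\min\{1,\varepsilon\sqrt n\}\qquad\text{for all }n\ge n_0 .$$

The idea is to place many stages of Example 2 side by side. Shifting each pair of workers by one stage barely moves any feature. Up to relabeling, however, it replaces two independent workers by a single one. We build a monotone game that detects about $\sqrt n$ such replacements, and whose credits are almost entirely determined by symmetry.

*Proof.* Write $\Lambda$ for the leak, which we may assume finite, and set
$$m=\lfloor\sqrt{n/12}\rfloor,\qquad\omega=\frac1{8m},\qquad\lambda=2\Big\lceil\frac{\pi}{2m\varepsilon}\Big\rceil\Lambda .$$
We show that $\lambda+\Lambda\ge1/5000$ once $m$ exceeds an absolute constant. This suffices, since $\lambda+\Lambda\le(3+\pi/(m\varepsilon))\Lambda$. We may assume that $\lambda\le1$.

**Step 1: the players.** There are $m$ rows. Each row contains $m$ positive owners, $m$ negative owners, positive teams $P_1^+,\dots,P_m^+$, and negative teams $P_1^-,\dots,P_m^-$. An owner is one player and a team consists of two workers, so $|N|=6m^2\le n/2$. Owners and teams are called *units*. Let $T$ be the set of the $m^2$ positive owners.

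Different units have independent features. Each owner has a standard Gaussian feature. A team of *type* $s\in[0,m]$ has features
$$\zeta,\qquad \cos\Big(\frac{\pi s}{2m}\Big)\zeta+\sin\Big(\frac{\pi s}{2m}\Big)\zeta',$$
where $\zeta,\zeta'$ are independent standard Gaussians. We use three configurations.

- In $X$, both $P_t^+$ and $P_t^-$ have type $t$.
- In $Y$, the team $P_t^+$ has type $t$ and $P_t^-$ has type $t-1$.
- $Y'$ is obtained from $Y$ by merging the two identical workers of each $P_1^-$.

When a game is evaluated in $Y'$, we mean its reduced game. One application of Lemma 1 and one further grouping give
$$|\phi_{v,X}(T)-\phi_{v,Y'}(T)|\le\lambda+\Lambda\tag{1}$$
for every monotone $v$ with $v(N)=1$.

**Step 2: the game.** For a unit $P$, let $\eta_P(S)$ be 1 if $S$ meets $P$, and 0 otherwise. Let $D_r(S)$ be the number of positive units in row $r$ that meet $S$, minus the number of negative units in that row that meet $S$. Let $\|D\|$ be the Euclidean norm of $(D_1,\dots,D_m)$. With $\mathrm i=\sqrt{-1}$, define
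$$f=\prod_{r=1}^m(1+\mathrm i\omega D_r),\qquad\chi=\min\{1,(2-\omega\|D\|)_+\},$$
$$u=\operatorname{Re}f-1,\qquad w=\chi\operatorname{Re}f-1 .$$
Both $u$ and $w$ vanish at $\emptyset$ and at $N$, and $|f|\le\exp(\omega^2\|D\|^2/2)$.

Suppose that $S$ and $S'$ differ by one player. Then at most one $D_r$ changes, and it changes by at most 1. Hence $|\chi(S)-\chi(S')|\le\omega$. Every factor of $f$ has modulus at least 1, so also $|f(S)-f(S')|\le\omega|f(S)|$.

If $\chi$ vanishes at both sets, then $w(S)=w(S')$. Otherwise we may assume $\chi(S)>0$, which gives $|f(S)|\le e^2$. In either case $|w(S)-w(S')|\le2e^2\omega<15\omega$. Therefore
$$v(S)=\frac{w(S)+15\omega|S|}{90\,\omega m^2}\tag{2}$$
is monotone, and $v(N)=1$.

**Step 3: symmetry determines the credits in $u$.** In each row we match units into *couples*. Positive owners are matched with negative owners. In $X$, we match $P_t^+$ with $P_t^-$. In $Y'$, we match $P_t^+$ with $P_{t+1}^-$ for $t<m$. In each configuration, swapping the two units of a couple preserves the law of the features. Moreover,
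$$D_r=\sum_{\text{couples }(P,P')\text{ in row }r}(\eta_P-\eta_{P'})+e_r,\tag{3}$$
where $e_r=0$ in $X$, and $e_r=\eta_{P_m^+}-\eta_{P_1^-}$, with the teams of row $r$, in $Y'$.

Fix $j\in T$, with partner $j'$, in row $r_0$. Let $H$ be the group generated by the swaps of all couples other than $(j,j')$, and let $\operatorname{Av}$ denote the average of a set function over $H$. By Anonymity and Linearity, averaging a game does not change the credit of $j$.

Under a uniform element of $H$, the swapped terms in (3) receive independent signs, and different rows are independent. Hence
$$\operatorname{Av}f=\big(1+\mathrm i\omega(\eta_j-\eta_{j'}+e_{r_0})\big)\prod_{r\ne r_0}(1+\mathrm i\omega e_r).$$
In $X$, the real part of this expression is 1, so $\phi_{u,X}(j)=0$.

In $Y'$, the expression involves only $j$, $j'$, the merged workers, and the workers in teams of type $m$. Their features are i.i.d. and independent of the rest, so (F2) applies.

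We use Owen's (1972) formula: $\mathrm{Sh}(j)$ is the integral over $p\in[0,1]$ of the expected marginal contribution of $j$ when the other players are present independently with probability $p$. Under this law the $e_r$ are independent, with mean $(2p-p^2)-p=p(1-p)$. Thus
$$\phi_{u,Y'}(j)=-\omega\operatorname{Im}\int_0^1\big(1+\mathrm i\omega p(1-p)\big)^{m-1}dp .$$
As $m\to\infty$, the imaginary part tends to $\int_0^1\sin(p(1-p)/8)\,dp\ge0.99/48>1/50$. So, for large $m$,
$$\phi_{u,X}(j)-\phi_{u,Y'}(j)\ge\omega/50.\tag{4}$$

**Step 4: the cutoff is small after averaging.** Work in $X$ or in $Y'$, and put $y=\operatorname{Av}(u-w)$. Fix a coalition and apply a uniform element of $H$ to it. By (3), the $D_r$ become independent variables of the form $R_r+b_r$. Here $|b_r|\le2$, and $R_r$ is a sum of at most $2m$ independent signs.

For a standard Gaussian $\zeta$ independent of $R_r$,
$$\mathbb Ee^{R_r^2/(8m)}=\mathbb Ee^{R_r\zeta/(2\sqrt m)}\le\mathbb Ee^{\zeta^2/4}=\sqrt2 .$$
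Since $D_r^2\le2R_r^2+8$, we get $\mathbb Ee^{D_r^2/(16m)}\le2$ for $m\ge2$.

The function $u-w=(1-\chi)\operatorname{Re}f$ vanishes unless $\|D\|\ge8m$. When $\|D\|\ge8m$,
$$|f|\le e^{\|D\|^2/(32m)}\le e^{-2m}e^{\|D\|^2/(16m)} .$$
It follows that $\|y\|_\infty\le2^me^{-2m}\le\delta$, where $\delta=e^{-m}$.

**Step 5: the cutoff has a small effect on the credits.** A linear rule could have very large coefficients, so Step 4 is not yet enough. We bound the effect using the leak itself.

Let $n'\le6m^2$ be the number of players in the configuration. The game $y$ vanishes at the empty and the grand coalition. Hence $(y(S)+2\delta|S|)/(2\delta n')$ is monotone with total worth 1.

Apply Lemma 1 to this game and the set $\{j\}$, rotating every unmerged team to type $m$ in time $\pi/2$. The resulting bound is $2\lceil\pi/(2\varepsilon)\rceil\Lambda\le m\lambda\le m$. At the end of the rotation all features are i.i.d., so the rule is the Shapley value. Using (F1) and $|\mathrm{Sh}_y(j)|\le2\delta$, the credit of $j$ in $y$ has absolute value at most
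$$2\delta+2\delta n'm\le14m^3e^{-m}.$$
This is also the credit of $j$ in $u-w$.

Combining this bound in both configurations with (2), (4) and (F1), we obtain, for large $m$,
$$\phi_{v,X}(T)-\phi_{v,Y'}(T)\ge\frac{\omega/50-28m^3e^{-m}}{90\,\omega}\ge\frac1{5000}.$$
Together with (1), this proves the theorem. ∎

For submodular games we use a different obstruction. A binary tree with its root removed consists of two binary trees, a fact familiar from paradoxical decompositions. We choose weights that make this replacement a rotation by an angle of order $1/\log n$.

**Theorem 2.** For $n\ge6$, every efficient and anonymous rule has
$$\Lambda_\phi^{\rm sub}(n,\varepsilon)\ge\tfrac1{70}\min\{1,\varepsilon\log n\}.$$

*Proof.* Let $k=\lfloor\log_2(n/6)\rfloor+2$. Then $k\ge2$ and $n<3\cdot2^k$, which gives $k\ge0.8\log n$.

Put $a_j=\sqrt{2/k}\,\sin(\pi j/k)$. Then $a_0=a_k=0$ and $\sum_{j=1}^{k-1}a_j^2=1$. The identity $a_{j-1}+a_{j+1}=2\cos(\pi/k)a_j$ gives
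$$\sum_{j=1}^{k-1}a_ja_{j+1}=\cos(\pi/k).\tag{5}$$

Take independent standard Gaussians $\zeta_o$ indexed by binary words $o$. The *tree rooted at $o$* is the family of features
$$\sum_{j=1}^{k-1}a_j\zeta_{o\,b_1\cdots b_{j-1}},\qquad b\in\{0,1\}^{k-2}.$$

Let $T$ be a set of $2^{k-2}$ players whose features form the tree rooted at $0$. These features do not move. Add one player for each $b\in\{0,1\}^{k-1}$, with initial and final features
$$X_b(0)=\sum_{j=1}^{k-1}a_j\zeta_{1b_1\cdots b_{j-1}},\qquad X_b(\pi/k)=\sum_{j=1}^{k-1}a_j\zeta_{1b_1\cdots b_j}.$$
By (5), these features form an angle $\pi/k$, and we join them by a rotation at unit speed. There are $3\cdot2^{k-2}\le n/2$ players. Let $v(S)=1$ for all $S\ne\emptyset$. This game is monotone and submodular.

At time 0, the players outside $T$ carry the tree rooted at $1$, with each feature repeated twice. After the duplicates are merged, there are two independent trees with the same law. By Efficiency and Anonymity, $T$ receives $1/2$.

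At time $\pi/k$ there are three independent trees with the same law, rooted at $0$, $10$ and $11$. Now $T$ receives $1/3$. Lemma 1 and the one extra grouping give
$$\frac16\le\Big(2\Big\lceil\frac\pi{k\varepsilon}\Big\rceil+1\Big)\Lambda_\phi^{\rm sub}\le\frac{2\pi+3}{\min\{1,k\varepsilon\}}\Lambda_\phi^{\rm sub}.$$
The claim follows because $6(2\pi+3)/0.8<70$. ∎

## 3 SPATIAL VALUES

The following rule never chooses a clustering. It lets similar features arrive at similar times.

---

**Algorithm 1** The spatial value $\mathrm{Sp}_G$

**Input:** A featured game $G=(N,v,X)$.
**Output:** A credit for each player.

1. Draw a centered Gaussian vector $g$ with $\mathbb Eg_ig_j=\rho(X_i,X_j)^2$.
2. Order the players by decreasing $g_i$, breaking ties uniformly at random.
3. Let $\mu_i$ be the marginal contribution of $i$ to the set of its predecessors.
4. Return $\mathrm{Sp}_G(i)=\mathbb E\mu_i$.

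---

The rule satisfies Axioms 1–4 by construction, and it is nonnegative on monotone games. For uncorrelated features it is the Shapley value. For mutually uncorrelated groups of exact copies, its group totals are the GroupShapley values. Each sampled order costs $|N|$ evaluations of $v$, as in ordinary permutation sampling.

For the rest of this section, fix a monotone featured game with $v(N)=1$ and $|N|\le n$, where $n\ge2$. Fix also an $\varepsilon$-grouping, and write $B(i)$ for the block of $i$.

**A common source of randomness.** Standardize all features and representatives, and regard them as unit vectors in a finite-dimensional Euclidean space. Put $x_i=X_i\otimes X_i$ and $z_i=Z_{B(i)}\otimes Z_{B(i)}$. These are unit vectors whose inner products are squared correlations. In particular, the covariance in Algorithm 1 is valid, and
$$|x_i-z_i|\le2\varepsilon,\qquad2\,d(X_i,Z_{B(j)})^2\le|x_i-z_j|^2\le2.\tag{6}$$

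Let $\xi$ be a standard Gaussian vector in the tensor space, and set $g_i=\langle\xi,x_i\rangle$ and $h_i=\langle\xi,z_i\rangle$. Ordering the players by $g$ gives the marginal vector $\mu$ of Algorithm 1.

Next, order the blocks by decreasing $h$ with random tie-breaking, and list the members of each block consecutively in a fixed order. Let $\mu'$ be the resulting marginal vector. Telescoping within a block gives $\mathrm{Sp}_{G_\Pi}(B)=\mathbb E\sum_{i\in B}\mu'_i$.

We break ties by priorities drawn independently of $\xi$, and we condition on these priorities in the proofs. Both orders are then locally constant in $\xi$ outside finitely many hyperplanes.

**The Lovász extension.** For $y\in\mathbb R^N$, put
$$\hat v(y)=\int_0^\infty v(\{i:y_i>s\})\,ds-\int_{-\infty}^0\big(1-v(\{i:y_i>s\})\big)\,ds .$$
Then $\hat v(g)=\sum_i\mu_ig_i$ and $\hat v(h)=\sum_i\mu'_ih_i$. The function $\hat v$ is nondecreasing in each coordinate and satisfies $\hat v(y+c\mathbf 1)=\hat v(y)+c$. It is therefore 1-Lipschitz in the sup norm. If $v$ is submodular, then $\hat v$ is convex (Lovász, 1983).

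### 3.1 MONOTONE GAMES

**Theorem 3.** Let $v$ be monotone with $v(N)=1$. Let $E$ be an $r$-dimensional space of centered square-integrable variables. For a feature $W$, let $q(W)$ be the fraction of its variance explained by linear regression on $E$. Then
$$\Big|\sum_i\mathrm{Sp}_G(i)\,q(X_i)-\sum_B\mathrm{Sp}_{G_\Pi}(B)\,q(Z_B)\Big|\le4\varepsilon\sqrt{r\log(2n)} .$$
In particular, the credit of an isolated union of blocks $T$ changes by at most $4\varepsilon\sqrt{|T|\log(2n)}$.

*Proof.* Enlarge the Euclidean space to contain $E$. Let $P$ be the orthogonal projection onto $E$, regarded as a tensor. Then $|P|=\sqrt r$, $\langle P,x_i\rangle=q(X_i)$ and $\langle P,z_i\rangle=q(Z_{B(i)})$.

The function $F(\xi)=\hat v(g)-\hat v(h)$ is Lipschitz, and almost everywhere $\nabla F=\sum_i\mu_ix_i-\sum_i\mu'_iz_i$. The quantity to be bounded is thus $|\mathbb E\langle P,\nabla F\rangle|$. Gaussian integration by parts and Cauchy–Schwarz give
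$$|\mathbb E\langle P,\nabla F\rangle|=|\mathbb E[\langle P,\xi\rangle F]|\le\sqrt r\,\big(\mathbb E\|g-h\|_\infty^2\big)^{1/2}.$$
By (6), $\mathbb E\exp\big((g_i-h_i)^2/(16\varepsilon^2)\big)\le\sqrt2$ for each $i$. Jensen's inequality then gives $\mathbb E\|g-h\|_\infty^2\le16\varepsilon^2\log(2n)$.

For the last claim, let $E$ be the span of the centered features in $T$. Then $q$ equals 1 on the features and representatives of $T$, and 0 on all others. ∎

### 3.2 SUBMODULAR GAMES

For submodular games we can follow all of the credit. We charge $1-|\rho|$ for moving one unit of credit between two features with correlation $\rho$.

**Theorem 4.** Let $v$ be monotone and submodular with $v(N)=1$. There is a nonnegative matrix $(Q_{BB'})_{B,B'\in\Pi}$, with row sums $\mathrm{Sp}_G(B)$ and column sums $\mathrm{Sp}_{G_\Pi}(B')$, such that
$$\sum_{B,B'}Q_{BB'}\big(1-|\rho(Z_B,Z_{B'})|\big)\le(16\log n+8)\,\varepsilon .$$
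In particular, $\Lambda_{\rm Sp}^{\rm sub}(n,\varepsilon)\le(16\log n+8)\varepsilon$.

*Proof.* **Step 1: coupling the two marginal vectors.** Let $A_i$ be the set of predecessors of $i$ in the $g$-order, and let $A'_j$ be the set of predecessors of $j$ in the $h$-order. With $C=A_i\cup A'_j$, define
$$\gamma_{ij}=v(C\cup i)+v(C\cup j)-v(C)-v(C\cup\{i,j\}).$$
This is nonnegative, by submodularity if $i\neq j$ and by monotonicity if $i=j$. For initial segments $A$ and $A'$ of the two orders, telescoping gives
$$\sum_{i\in A,\,j\in A'}\gamma_{ij}=v(A)+v(A')-v(A\cup A').$$
Taking $A'=N$ or $A=N$ shows that $\gamma$ is a probability distribution with marginals $\mu$ and $\mu'$. By inclusion–exclusion, it gives mass $v(A\cup A')$ to the event $\{i\in A\text{ or }j\in A'\}$.

Apply this with $A=\{g>s\}$ and $A'=\{h+c>s\}$, and integrate over $s$. For every real $c$ we obtain
$$\sum_{i,j}\gamma_{ij}\max(g_i,h_j+c)=\hat v\big(\max(g,h+c\mathbf 1)\big),\tag{7}$$
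where the maximum on the right is taken coordinatewise.

If $\gamma_{ij}>0$, then $j\notin A_i$ and $i\notin A'_j$. Hence $g_j\le g_i$ and $h_i\le h_j$, so
$$g_j-h_j\le g_i-h_j\le g_i-h_i.\tag{8}$$

**Step 2: pairs with close scores.** Let $\kappa$ be a continuous, compactly supported probability density with distribution function $K$. Let $J(\xi)$ be the integral of (7) against $\kappa(c)\,dc$. The right side of (7) shows that $J$ is Lipschitz and convex, because $\hat v$ is convex and nondecreasing.

Outside finitely many hyperplanes, $\gamma$ is locally constant. There, the left side of (7) gives
$$\nabla J=\sum_{i,j}\gamma_{ij}\big[K(g_i-h_j)\,x_i+(1-K(g_i-h_j))\,z_j\big],$$
$$\Delta J=\sum_{i,j}\gamma_{ij}\,\kappa(g_i-h_j)\,|x_i-z_j|^2 .$$

The distributional Laplacian of a convex function is a nonnegative measure. Integrate it against the Gaussian density, integrate by parts, and discard its mass on the hyperplanes. This gives
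$$\mathbb E\sum_{i,j}\gamma_{ij}\,\kappa(g_i-h_j)|x_i-z_j|^2\le\mathbb E\langle\xi,\nabla J\rangle\le\mathbb E\max_i\max(g_i,h_i)\le\sqrt{2\log(2n)} .$$

Set $\tau=4\varepsilon\sqrt{\log n}$, and let $\kappa$ tend pointwise to the uniform density on $[-\tau,\tau]$. By Fatou's lemma,
$$\mathbb E\sum_{i,j}\gamma_{ij}|x_i-z_j|^2\,\mathbf 1\{|g_i-h_j|\le\tau\}\le2\tau\sqrt{2\log(2n)}\le16\varepsilon\log n.\tag{9}$$

**Step 3: the remaining pairs.** Fix $i,j$ with $a=x_i-z_j\ne0$. Suppose that $\gamma_{ij}>0$ and $|g_i-h_j|>\tau$. By (8), one of the vectors $b\in\{x_i-z_i,\,x_j-z_j\}$ satisfies
$$\tau<|\langle\xi,a\rangle|\le|\langle\xi,b\rangle|.$$

Project $\xi$ onto a plane containing $a$ and $b$, enlarging the space if necessary. Let $(R,\alpha)$ be its polar coordinates, with the angle measured from $a$. Since $|b|\le2\varepsilon$, the event above implies both $|\cos\alpha|\le2\varepsilon/|a|$ and $R>2\sqrt{\log n}$. These two events are independent, and their probabilities are at most $2\varepsilon/|a|$ and $n^{-2}$.

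Now use $\gamma_{ij}\le1$ and $|a|\le\sqrt2$, and sum over the pairs $(i,j)$ and the two choices of $b$. The pairs omitted from (9) contribute at most $4\sqrt2\,\varepsilon<6\varepsilon$. Hence
$$\mathbb E\sum_{i,j}\gamma_{ij}|x_i-z_j|^2\le(16\log n+6)\,\varepsilon.$$

**Step 4: passing to blocks.** Put $Q_{BB'}=\mathbb E\sum_{i\in B,\,j\in B'}\gamma_{ij}$, now also averaging over the tie-breaking priorities. This matrix has the required row and column sums. By the triangle inequality and (6),
$$d(Z_{B(i)},Z_{B(j)})^2\le2\varepsilon^2+2\,d(X_i,Z_{B(j)})^2\le2\varepsilon+|x_i-z_j|^2 .$$
This proves the cost bound. Every unit of credit that enters or leaves an isolated union of blocks costs 1, which proves the leak bound. ∎

The spatial value is efficient and nonnegative on monotone games, so its leak is also at most 1. The four theorems now combine as follows.

**Corollary 1.** There are absolute constants $c,C>0$ such that, for $n\ge n_0$ and $0<\varepsilon\le1$,
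$$c\min\{1,\varepsilon\sqrt n\}\le\inf_\phi\Lambda_\phi^{\rm mon}(n,\varepsilon)\le C\min\{1,\varepsilon\sqrt{n\log n}\},$$
$$c\min\{1,\varepsilon\log n\}\le\inf_\phi\Lambda_\phi^{\rm sub}(n,\varepsilon)\le C\min\{1,\varepsilon\log n\}.$$
The infima are over rules satisfying Axioms 1–4. The spatial value attains both upper bounds.

**Question 1.** Can the factor $\sqrt{\log n}$ be removed for monotone games? Does Theorem 1 remain true without Linearity?

**Remark 1 (Adding redundant features).** Start from a monotone game with total worth 1. Add players, each redundant to an original player in the sense of WPG and within distance $\varepsilon$ of that player's feature, until there are $n$ in all. The original game is then a reduction of the new one. By Theorem 3, the spatial value of a feature that has no copies and is uncorrelated with all others changes by at most $4\varepsilon\sqrt{\log(2n)}$. Its Shapley value can fall from $1/2$ to $1/n$ even when all the copies are exact, as in the game with $v(S)=1$ for $S\neq\emptyset$.

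**Remark 2 (Null Player Axiom).** Theorem 1 needs this axiom. Consider the rule that ignores everything about $v$ except $v(N)$, and divides $v(N)$ according to the spatial value of the game $\mathbf 1\{S\ne\emptyset\}$. It is efficient, anonymous and linear. By Theorem 4, its leak is $O(\varepsilon\log n)$ on all monotone games.

## 4 CONCLUSION

The conflict between Consistency and Shapley's axioms persists when only near-copies are grouped and the rule can see the data. Its size depends on the game. On monotone games, keeping the worst-case leak below a small constant requires $1-|\rho|=O(1/n)$ between features and their representatives, and a small enough multiple of $1/(n\log n)$ suffices. On monotone submodular games, the threshold is $\Theta(1/\log^2n)$. The spatial value gives both guarantees without selecting a player set. Our upper bounds do not cover arbitrary non-monotone games, which include many local explanation games.

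## 5 ETHICS STATEMENT

This work is theoretical and involves no data or human participants.

## REFERENCES

Herbert Abels. The gallery distance of flags. *Order*, 8, 1991.

Jacob Abernethy, Chansoo Lee, Abhinav Sinha, and Ambuj Tewari. Online linear optimization via smoothing. In *Conference on Learning Theory*, 2014.

Anonymous. Who are playing the games? Manuscript under double-blind review, n.d.

Damien Berriaud and Roger Wattenhofer. Clone-robust weights in metric spaces: Handling redundancy bias for benchmark aggregation. arXiv:2502.03576, 2025.

Damien Berriaud, Supanat Wangsutthitham, and Roger Wattenhofer. Breaking the illusion of artificial consensus: Clone-robust weighting in arbitrary metric spaces. arXiv:2602.24024, 2026.

Florian A. D. Burnat and Brittany I. Davidson. Quotient semivalues for false-name-resistant data attribution. arXiv:2605.07663, 2026.

*Distributional approximation of M-estimators via Gaussian process maximizers.* arXiv:2012.15678.

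Martin Jullum, Annabelle Redelmeier, and Kjersti Aas. groupShapley: Efficient prediction explanation with Shapley values for feature groups. arXiv:2106.12228, 2021.

Peter Holch Knudsen and Lars Peter Østerdal. Merging and splitting in cooperative games: Some (im)possibility results. *International Journal of Game Theory*, 41:763–774, 2012.

Kiljae Lee, Ziqi Liu, Weijing Tang, and Yuan Zhang. Faithful group Shapley value. arXiv:2505.19013, 2025.

László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

Fedor Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer, 2003.

Guillermo Owen. Political games. *Naval Research Logistics Quarterly*, 18, 1971.

Guillermo Owen. Multilinear extensions of games. *Management Science*, 18:64–79, 1972.

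Ariel D. Procaccia, Benjamin Schiffer, and Shirley Zhang. Clone-robust AI alignment. In *International Conference on Machine Learning*, 2025.

Rolf Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

Lloyd S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

Lloyd S. Shapley. A comparison of power indices and a nonsymmetric generalization. RAND Paper P-5872, 1977.

René van den Brink. Efficiency and collusion neutrality in cooperative games and networks. *Games and Economic Behavior*, 76:344–348, 2012.
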